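# Limits of Range Based Triplet Screening for Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Range based triplet screening certifies that a triplet has zero loss on a whole interval of regularization parameters. When the triplet clears its threshold with relative slack $\epsilon$, the known rule guarantees an interval of relative length about $\epsilon$. We ask whether a rule that reads the entire dataset can do much better, and show that in the worst case it cannot. While the parameter changes by a factor of two, one triplet can alternate $\epsilon^{-(1-\delta)}$ times between having slack $\epsilon$ and being active, on a two-class dataset of $O_\delta(\log(1/\epsilon))$ instances. Certifying a range is coNP-hard. It can be done in $\epsilon^{-1}$ times polynomial time, and the exponent $1$ is optimal under the Strong Exponential Time Hypothesis. For $n\ge d^3$ instances in dimension $d$, the worst-case number of ranges of one triplet is $n^{\Theta(d^2)}$. The time $n^{O(d^2)}$ for computing them is optimal under the Exponential Time Hypothesis. All results hold for both the hinge and the smoothed hinge loss.

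## 1 Introduction

Triplet based metric learning [2] fits a Mahalanobis distance to comparisons among three instances. Each triplet contributes a loss term, and many of these terms vanish at the optimum. Yoshida, Takeuchi and Karasuyama [1] introduced *safe triplet screening*, which detects such triplets from a sphere containing the optimal metric.

Their *range based extension* treats the regularization parameter $\lambda$ as a variable. From one reference solution, it returns an interval of $\lambda$ on which a triplet can be discarded. Apart from the accuracy of the reference solution, the formula uses only one inner product and two norms. The true interval can be far longer, which raises two questions. What does the set of all $\lambda$ at which a triplet is inactive look like? Can a rule with access to all the data certify substantially more of it?

Safe screening began with the LASSO [3], and rules along the SVM regularization path were given in [4, 5]. The cost of identifying the active set at a fixed $\lambda$ was analyzed in [6]. The closest results on the shape of paths are the exponential lower bounds on the number of pieces for the SVM [7] and the LASSO [8]. Paths that are approximate in objective value are much simpler [8, 9, 10]. These results do not determine how often one constraint can switch by a prescribed amount. They also do not bound the time needed to certify that it never switches, because a certifying rule need not trace the path. NP-hard problems have been encoded in simplex paths [11] and in bilevel linear programs with one upper-level variable [12]. Our question needs a quantitatively sharp encoding, in which $N$ candidates are examined with a signal of size $N^{-1-o(1)}$. It must also be realized by the rank-two matrices of an actual dataset, with all of its triplets present.

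The contributions of this paper are the following:

- A nearly tight bound on how many times a triplet can regain slack $\epsilon$, attained by datasets of logarithmic size.
- The worst-case number $n^{\Theta(d^2)}$ of ranges of one triplet.
- coNP-hardness of range certification, with conditionally optimal running times in terms of $\epsilon$ and in terms of $(n,d)$.

The construction borrows several known ideas: composition of sawtooth maps [13], interval covering [14], simulation of circuits by rapidly decreasing weights [15], harmonious coloring [16], and reductions that split variables into groups [17].

### Notation

We write $[n]=\{1,\dots,n\}$, $\langle A,B\rangle=\mathrm{tr}(A^\top B)$ and $\mathrm{sym}(A)=(A+A^\top)/2$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $E_a=e_ae_a^\top$. Inputs to algorithms are rational, and $S$ is their total bit length.

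## 2 Distance Metric Learning

### 2.1 Primal and Dual Problems

Let $(x_i,y_i)$, $i\in[n]$, be labeled instances in $\mathbb R^d$. The set $\mathcal T$ consists of all $\tau=(i,j,l)$ with $i\ne j$ and $y_i=y_j\ne y_l$. Put
$$H_\tau=(x_i-x_l)(x_i-x_l)^\top-(x_i-x_j)(x_i-x_j)^\top .$$
Fix a rational $\gamma\in[0,1)$, and let
$$\ell(x)=\max_{0\le\alpha\le1}\Big\{\alpha(1-x)-\frac\gamma2\alpha^2\Big\}.$$
This is the hinge loss for $\gamma=0$ and the smoothed hinge loss for $\gamma>0$. The problem studied in [1] is
$$\min_{M\succeq O}\ P_\lambda(M):=\sum_{\tau\in\mathcal T}\ell(\langle H_\tau,M\rangle)+\frac\lambda2\|M\|^2 .$$
Its unique solution is $M^\star(\lambda)$. For $0\le\alpha\le1$ and $\Gamma\succeq O$, the dual objective is
$$D_\lambda(\alpha,\Gamma)=\sum_\tau\Big(\alpha_\tau-\frac\gamma2\alpha_\tau^2\Big)-\frac1{2\lambda}\Big\|\sum_\tau\alpha_\tau H_\tau+\Gamma\Big\|^2 .$$
We call $\tau$ *inactive* at $\lambda$ if $\langle H_\tau,M^\star(\lambda)\rangle>1$, and *active* otherwise. The inactive triplets form the set $\mathcal R^\star$ of [1].

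### 2.2 Sphere Bounds

We use two results of [1]. Both remain valid when $\mathcal T$ is replaced by a subset. The *duality gap bound* states that, for feasible $M,\alpha,\Gamma$,
$$\|M^\star(\lambda)-M\|^2\le 2\big(P_\lambda(M)-D_\lambda(\alpha,\Gamma)\big)/\lambda .\tag{DGB}$$
The *regularization path bound*, which follows the approach of [5], states that
$$\Big\|M^\star(\lambda)-\frac{\lambda'+\lambda}{2\lambda}M^\star(\lambda')\Big\|\le\frac{|\lambda'-\lambda|}{2\lambda}\|M^\star(\lambda')\| .\tag{RPB}$$
By the triangle inequality,
$$\|M^\star(\lambda)-M^\star(\lambda')\|\le|\lambda'/\lambda-1|\,\|M^\star(\lambda')\| .\tag{1}$$

## 3 Ranges of a Triplet

### 3.1 Range Problem

By (1), the set of $\lambda>0$ at which $\tau$ is inactive is open. We call its connected components the *ranges* of $\tau$. The *slack* of $\tau$ at a matrix $M$ is
$$\frac{\langle H_\tau,M\rangle-1}{\|H_\tau\|\,\|M\|},$$
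taken as $-\infty$ if the denominator vanishes. Let $s_\tau(\lambda)$ be the slack at $M^\star(\lambda)$. From (1),
$$s_\tau(\lambda')\ge\epsilon\ \text{ and }\ |\lambda'/\lambda-1|<\epsilon\quad\Rightarrow\quad\tau\text{ is inactive at }\lambda. \tag{2}$$
The range based rule of [1], used with an exact reference solution, certifies at least this interval.

A *window* is an interval $[\lambda_0/2,\lambda_0]$, which we parameterize by $t=\lambda_0/\lambda\in[1,2]$. An *$\epsilon$-range* is a range containing a point of the window at which $s_\tau\ge\epsilon$.

**Definition 3.1 (RANGE).** The input is a dataset, a triplet $\tau$, a window and $\epsilon\in(0,1)$. An algorithm must reject if $\tau$ is active somewhere in the window. It must accept if $s_\tau\ge\epsilon$ on the whole window. Otherwise either answer is allowed.

The first requirement says that the algorithm is safe. The second asks it to succeed only when there is room to spare.

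### 3.2 Upper Bounds

The first bound comes from applying the rule of [1] repeatedly.

**Theorem 3.1 (Slack Bound).** A triplet has at most $1+1/(2\epsilon)$ $\epsilon$-ranges. RANGE can be solved in time $\epsilon^{-1}S^{O(1)}$.

*Proof.* By (2), a point $t'\in[1,2]$ with slack at least $\epsilon$ lies in the same range as all $t$ with $|t-t'|<\epsilon$. Such points in different ranges are therefore at least $2\epsilon$ apart. This proves the first claim.

For the algorithm, reject if $H_\tau=O$. Otherwise take a grid of $O(1/\epsilon)$ points in $[1,2]$ with spacing at most $\epsilon/4$. At each point, compute $\tilde M$ with $\|\tilde M-M^\star\|\le\epsilon/(16\|H_\tau\|)$. The ellipsoid method [21] does this in polynomial time, since $P_\lambda$ is $\lambda$-strongly convex and $\|M^\star\|^2\le2|\mathcal T|/\lambda$. Accept if every $\tilde M$ has slack at least $\epsilon/2$.

A matrix $M$ with positive slack satisfies $\|H_\tau\|\|M\|>1$. Hence slack $\epsilon$ at $M^\star$ gives slack at least $15\epsilon/17$ at $\tilde M$. Conversely, slack $\epsilon/2$ at $\tilde M$ gives slack at least $7\epsilon/17>\epsilon/4$ at $M^\star$. The algorithm is thus correct by (2). ∎

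The second bound does not involve the slack.

**Theorem 3.2 (Dimension Bound).** A triplet has $n^{O(d^2)}$ ranges. All of them can be computed exactly in time $n^{O(d^2)}S^{O(1)}$.

The proof uses standard quantifier elimination and is given in Appendix A.

### 3.3 Lower Bounds

Our first main result shows that both counting bounds are nearly attained. It needs no complexity assumption.

**Theorem 3.3 (Number of Ranges).** There is an absolute constant $C\ge2$ with the following property. For all integers $B\ge2$ and $L\ge1$, there are a two-class dataset with
$$n\le CLB,\qquad d\le C\sqrt L,$$
a window, and a triplet with at least $B^L/2$ $\epsilon$-ranges, where $\epsilon=(CB)^{-(L+4)}$. In particular:

(a) For every $\delta\in(0,1)$ and all sufficiently small $\epsilon$, a triplet can have $\epsilon^{-(1-\delta)}$ $\epsilon$-ranges with $n=O_\delta(\log(1/\epsilon))$ and $d=O(\sqrt{\log(1/\epsilon)})$.

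(b) For all sufficiently large $d$ and all $n\ge d^3$, the maximum number of ranges of a triplet, over datasets with at most $n$ instances in $\mathbb R^d$, is $n^{\Theta(d^2)}$.

The proof is in Section 4.3.

### 3.4 Computational Cost

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $N$ variables has no $O(2^{cN})$ algorithm. Its strong form (SETH) states that for every $\delta>0$ there is a $k$ for which $k$-SAT has no $O(2^{(1-\delta)N})$ algorithm [18, 19].

**Theorem 3.4 (Hardness of Range Based Screening).** The following hold already for two-class datasets.

(a) RANGE is coNP-hard.

(b) Under SETH, RANGE cannot be solved in time $\epsilon^{-(1-\delta)}S^{O(1)}$ for any $\delta>0$.

(c) Under ETH, RANGE cannot be solved in time $f(d)\,n^{o(d^2)}S^{O(1)}$ for any function $f$.

See Appendix E for the proof.

Part (b) answers the question about better rules. Suppose that a safe polynomial-time rule could certify every interval with endpoint ratio at most $1+\epsilon^{1-\delta}$ on which the slack stays at least $\epsilon$. Then $O(\epsilon^{-(1-\delta)})$ calls would solve RANGE. Under SETH, no such rule exists, so the exponent of $\epsilon$ in (2) is optimal even for rules that read the whole dataset.

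## 4 Construction of Hard Datasets

The lower bounds are obtained in three steps.

**Step 1.** Simulate a network of lookup tables by projecting a moving point onto a polyhedron.

**Step 2.** Realize this projection as the regularization path of a two-class dataset.

**Step 3.** Choose a network that visits $B^L$ words as $\lambda$ crosses the window.

The sharp exponent comes from Step 1, where a table with $N$ consecutive keys shrinks the signal by a factor only linear in $N$.

### 4.1 Lookup Networks

A *lookup network* has nodes $0,1,\dots,p$ with $p\ge1$. Node $0$ is the input. Each node $a\ge1$ has

- a nonempty set of parents among the earlier nodes,
- an integer $N_a\ge1$ and a nonempty set of keys $J_a\subseteq\{0,\dots,N_a\}$, and
- a rational table $g_a:J_a\to[0,1]$.

Given node values $\chi\in[0,1]^{p+1}$, the *argument* $\psi_a$ is $N_a$ times the average value of the parents of $a$.

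A key $j'$ is *eligible* unless there is a key $j<j'$ with $\psi_a\le j+1/4$, or a key $j>j'$ with $\psi_a\ge j-1/4$. We need two cases.

- **(K1)** If $J_a=\{0,\dots,N_a\}$, only $\lfloor\psi_a\rfloor$ and $\lceil\psi_a\rceil$ can be eligible.
- **(K2)** If $J_a=\{\theta-1,\theta\}$, only $\theta-1$ is eligible when $\psi_a\le\theta-3/4$, and only $\theta$ is eligible when $\psi_a\ge\theta-1/4$.

We call $\chi$ *$\xi$-consistent* if each $\chi_a$ with $a\ge1$ is within $\xi$ of the convex hull of the values of $g_a$ on eligible keys.

A system of linear inequalities is *$\Delta$-sparse* if it comes with a family of coordinate sets, called *scopes*, with three properties. Each inequality involves only the coordinates of one scope. Each scope has at most $\Delta$ coordinates. Each coordinate lies in at most $\Delta$ scopes.

The *projection path* of a nonempty polyhedron $\mathcal P\subseteq\mathbb R^m$ is the continuous curve $z(t)$, $t\in[1,2]$, where $z(t)$ is the Euclidean projection of $(t,0,\dots,0)$ onto $\mathcal P$.

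**Theorem 4.1 (Simulation).** Consider a lookup network with $E$ edges in which each node has at most $F$ children. For a rational $\xi\in(0,1/4]$, put
$$\rho=\frac{\xi}{5F},\qquad\sigma_0=1,\qquad\sigma_a=\frac{\rho}{N_a}\min\{\sigma_b: b\text{ is a parent of }a\}.$$
One can construct in polynomial time an $(F+2)$-sparse polyhedron, with $O(E)$ coordinates and $O(E+\sum_a|J_a|)$ inequalities, whose projection path has the following properties. All its coordinates lie in $[0,2]$. They include $1+\chi_0(t)$ and $\sigma_a\chi_a(t)$ for $a\in[p]$, where $\chi(t)$ is $\xi$-consistent and $|\chi_0(t)-(t-1)|\le\xi$.

See Appendix B for the proof.

### 4.2 Realization by Triplets

A triplet matrix has rank at most two, so it cannot express an arbitrary inequality in the entries of $M$. Moreover, every new instance forms triplets with the others. The next theorem handles both restrictions while storing $m$ coordinates in dimension of order $\sqrt m$.

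**Theorem 4.2 (Realization).** Let $\mathcal P\subseteq\mathbb R^m$ be given by a $\Delta$-sparse system of $R$ rational inequalities, with $\Delta\ge2$. Suppose that its projection path lies in $[0,2]^m$. Fix a coordinate $o$ and a rational $\sigma\in(0,1]$. One can construct in polynomial time a two-class dataset with
$$n=O(R+\Delta^2m),\qquad d=O(\Delta^2\sqrt m),$$
a triplet $\tau$ and a number $\lambda_0$ such that, for all $t\in[1,2]$,
$$z_o(t)\le\sigma\ \Rightarrow\ s_\tau(\lambda_0/t)\ge\frac{\sigma}{11n^4},\qquad\quad z_o(t)\ge3\sigma\ \Rightarrow\ \tau\text{ is active at }\lambda_0/t .$$

See Appendix C for the proof.

Apply this to the polyhedron of Theorem 4.1, using the coordinate of a node $o\ge1$ and $\sigma=\sigma_o/4$. We obtain
$$\chi_o(t)\le\tfrac14\ \Rightarrow\ s_\tau(\lambda_0/t)\ge\frac{\sigma_o}{44n^4},\qquad\quad\chi_o(t)\ge\tfrac34\ \Rightarrow\ \tau\text{ is active at }\lambda_0/t.\tag{3}$$

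### 4.3 Counter

For $b\in[B]$, define the *cell*
$$I_b=[3B+3b-2,\ 3B+3b-1].$$
The *counter* has nodes $0,\dots,L$. Node $k\ge1$ has the single parent $k-1$, with $N_k=9B$ and all keys $0,\dots,9B$. Its table is $1$ at the right endpoint of every cell and $0$ at all other keys.

**Theorem 4.3 (Counter).** Apply Theorem 4.1 to any network containing the counter. For every word $w\in[B]^L$, there is a closed interval $T_w\subseteq[1,2]$ on which $\psi_k\in I_{w_k}$ for all $k\in[L]$. On $T_w$, the function $\chi_L$ takes a value at most $1/4$ and a value at least $3/4$. The intervals $T_w$ are pairwise disjoint.

*Proof.* We use induction on the length of a prefix of $w$. For the empty prefix, take $[1,2]$, where $\chi_0(1)\le1/4$ and $\chi_0(2)\ge3/4$.

Suppose that $T$ has been found for the prefix of length $k-1$. On $T$, the continuous function $\psi_k=9B\chi_{k-1}$ covers $[3B,6B]$, which contains $I_{w_k}$. Hence some closed subinterval of $T$ is mapped exactly onto $I_{w_k}$.

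When $\psi_k$ is an endpoint of this cell, that endpoint is the only eligible key by (K1). Thus $\chi_k\le\xi$ at the left endpoint and $\chi_k\ge1-\xi$ at the right endpoint. This completes the induction. Different words give disjoint intervals because different cells are disjoint. ∎

*Proof of Theorem 3.3.* Use the counter alone, with $F=1$, $\xi=1/4$ and $o=L$. Then $n=O(LB)$, $d=O(\sqrt L)$ and $\sigma_L=(180B)^{-L}$. For a large absolute constant $C$, we have $\sigma_L/(44n^4)\ge(CB)^{-(L+4)}=\epsilon$.

By (3), each of the $B^L$ disjoint intervals $T_w$ contains a point of slack at least $\epsilon$ and a point where $\tau$ is active. A range cannot contain a whole $T_w$, so it meets at most two of them. There are therefore at least $B^L/2$ $\epsilon$-ranges.

For (a), fix $B$ with $B\ge(CB)^{1-\delta/2}$, and take the largest $L$ with $(CB)^{-(L+4)}\ge\epsilon$. Then $B^L=\Omega_\delta(\epsilon^{-(1-\delta/2)})$.

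For (b), take $L=\lfloor(d/C)^2\rfloor$ and $B=\lfloor n/(CL)\rfloor\ge n^{1/3}$, and pad the features with zeros. The upper bound is Theorem 3.2. ∎

### 4.4 Testing the Words

An instance of *SELECTION* consists of nonnegative integer vectors $f_k(b)\in\mathbb Z^q$ for $k\in[L]$ and $b\in[B]$, together with a positive integer vector $\theta\in\mathbb Z^q$. It is *feasible* if some word $w\in[B]^L$ satisfies $\sum_kf_k(w_k)\ge\theta$ in every coordinate. Let $W$ be the largest entry of these vectors.

**Theorem 4.4 (Selection).** From a SELECTION instance, one can construct in time $(qLB\log(2W))^{O(1)}$ a two-class RANGE instance with
$$n=O(q^3LB),\qquad d=O(q^{5/2}\sqrt L),\qquad 1/\epsilon\le B^{L+4}(2qLW)^{O(L)} .$$
If the SELECTION instance is infeasible, the slack is at least $\epsilon$ on the whole window. If it is feasible, the triplet is active somewhere in the window.

See Appendix D for the proof.

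## 5 Summary

We studied the set of regularization parameters at which a triplet is inactive. In the worst case it has $n^{\Theta(d^2)}$ components, and nearly $1/\epsilon$ components can reach slack $\epsilon$ within one window. Under SETH, repeated use of the simple range based rule of [1] already has the best possible exponent in $\epsilon$.

The dual solution in Appendix C has $\Gamma=O$. The lower bounds therefore also hold for the linear SVM without a bias term, whose samples are the designated matrices $H_\tau$ read as vectors. There the number of features takes the place of $d^2$.

These are worst-case results about continuous intervals of $\lambda$, and the constructed data use widely separated scales. They leave room for better rules on typical data or on a short prescribed grid of parameters.

## References

[1] T. Yoshida, I. Takeuchi, and M. Karasuyama. Safe triplet screening for distance metric learning. arXiv:1802.03923, 2018.

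[2] K. Q. Weinberger and L. K. Saul. Distance metric learning for large margin nearest neighbor classification. *JMLR*, 10:207–244, 2009.

[3] L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination for the lasso and sparse supervised learning problems. arXiv:1009.4219, 2010.

[4] K. Ogawa, Y. Suzuki, and I. Takeuchi. Safe screening of non-support vectors in pathwise SVM computation. In *ICML*, 2013.

[5] J. Wang, P. Wonka, and J. Ye. Scaling SVM and least absolute deviations via exact data reduction. In *ICML*, 2014.

[6] E. Ndiaye, O. Fercoq, and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.

[7] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1), 2012.

[8] J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. In *ICML*, 2012.

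[9] J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. In *NIPS*, 2012.

[10] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. In *ICML*, 2019.

[11] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *SODA*, 2015.

[12] N. Sugishita and M. Carvalho. Complexity of bilevel linear programming with a single upper-level variable. Preprint, 2025.

[13] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[14] T.-Y. Li and J. A. Yorke. Period three implies chaos. *American Mathematical Monthly*, 82, 1975.

[15] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *STOC*, 2024.

[16] C. McDiarmid and X. Luo. Upper bounds for harmonious colorings. *Journal of Graph Theory*, 15, 1991.

[17] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.

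[18] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *JCSS*, 62, 2001.

[19] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63, 2001.

[20] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[21] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## Appendix A. Proof of Theorem 3.2 (Dimension Bound)

We use quantifier elimination in the following form [20, Theorem 14.16]. Suppose that a formula has $s\ge2$ polynomials of degree at most $D\ge2$, one block of $k$ existential variables, and at most two free variables. Then it has an equivalent quantifier-free formula of size $(sD)^{O(k)}$ and degree $D^{O(k)}$. The computation takes $(sD)^{O(k)}$ times a polynomial in the input length.

The hyperplanes $\langle H_{\tau'},M\rangle\in\{1-\gamma,1\}$, for $\tau'\in\mathcal T$, divide the symmetric matrices into $n^{O(d^2)}$ relatively open faces. These can be listed by inserting the hyperplanes one at a time and using linear programming. On each face $\mathcal F$, the objective is a polynomial in $(\lambda,M)$. Define
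$$\mathcal E_{\mathcal F}=\{(\lambda,v):\lambda>0,\ \exists U\in\mathbb R^{d\times d}\text{ with }UU^\top\in\mathcal F\text{ and }P_\lambda(UU^\top)\le v\}.$$
This formula has $O(n^3)$ polynomials of degree at most five. Hence $\mathcal E_{\mathcal F}$ has a quantifier-free description of size and degree $n^{O(d^2)}$.

Let $\mathcal E$ be the union of these sets over all faces. Let $\mathcal E'$ be the union over the faces on which $\langle H_\tau,M\rangle\le1$. We claim that $\tau$ is inactive at $\lambda$ exactly when $(\lambda,v)\in\mathcal E\setminus\mathcal E'$ for some $v$.

If $\tau$ is inactive, take $v$ to be the optimal value and use uniqueness of the minimizer. Conversely, $(\lambda,v)\in\mathcal E$ implies $P_\lambda(M^\star(\lambda))\le v$. Then $(\lambda,v)\notin\mathcal E'$ forces $\langle H_\tau,M^\star(\lambda)\rangle>1$.

Eliminating $v$ leaves $n^{O(d^2)}$ univariate polynomials of degree $n^{O(d^2)}$. Isolating their real roots and testing signs gives all ranges within the stated bounds. ∎

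## Appendix B. Proof of Theorem 4.1 (Simulation)

For $a\ge1$, define
$$\phi_a(\chi)=\sigma_a^2\max_{j\in J_a}\big\{4(2j\psi_a-j^2)-g_a(j)\chi_a\big\}.$$
This is a maximum of $|J_a|$ affine functions of $(\psi_a,\chi_a)$. On the cube $[0,1]^{p+1}$, we have $|2j\psi_a-j^2|\le N_a^2$, and so
$$|\phi_a|\le5\sigma_a^2N_a^2\le5\rho^2 .\tag{4}$$

A maximizing key minimizes $4(\psi_a-j)^2+g_a(j)\chi_a$. If $j<j'$ are keys and $\psi_a\le j+1/4$, then
$$4(\psi_a-j')^2-4(\psi_a-j)^2=4(j'-j)(j'+j-2\psi_a)\ge2 .$$
The table terms differ by at most $1$, so $j'$ is not a maximizer. The other direction is symmetric. Thus every maximizing key is eligible.

**The polyhedron.** If $a$ has parents $b_1,\dots,b_r$, introduce partial averages
$$\pi_{a,s}=\pi_{a,s-1}+\chi_{b_s}/r\quad(s\in[r]),\qquad\pi_{a,0}=0.\tag{5}$$
Then $\psi_a=N_a\pi_{a,r}$. Put $\sigma'=\rho\min_a\sigma_a/E$.

The coordinates of the polyhedron are $1+\chi_0$, listed first, and all $\sigma_a\chi_a$, $h_a$ and $\sigma'\pi_{a,s}$. Its constraints are $0\le\chi\le1$, the equations (5), and $h_a\ge1+\phi_a$. We write $\phi_a$ in terms of $\pi_{a,r}$ and $\chi_a$.

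Each equation in (5) gives one scope. Each node $a\ge1$ gives the scope of $h_a,\chi_a,\pi_{a,r}$, and $\chi_0$ has a singleton scope. The system is therefore $(F+2)$-sparse and has the stated size.

**The projection.** By (4), the projection has $h_a=1+\phi_a\in(0,2)$. All its other coordinates also lie in $[0,2]$. The vector $\chi(t)$ minimizes the convex function
$$\frac12(1+\chi_0-t)^2+\frac12\sum_{a\ge1}\sigma_a^2\chi_a^2+\frac12\sum_{a\ge1}\max(0,1+\phi_a)^2+\frac{\sigma'^2}2\sum_{a,s}\pi_{a,s}^2$$
over the cube. Choose a subgradient that satisfies the optimality condition. For $a\ge1$, its $a$-th component has the form
$$\sigma_a^2(\chi_a-h_a\bar g_a+\zeta_a).$$
Here $\bar g_a$ is a convex combination of table values at maximizing keys. The term $\sigma_a^2\zeta_a$ collects the contributions of the children of $a$ and of the partial averages.

A child $c$ contributes a number between $0$ and $8h_c\sigma_c^2N_c^2\le16\rho^2\sigma_a^2$. The $E$ partial averages together contribute between $0$ and $E\sigma'^2\le\rho^2\sigma_a^2$. Thus $0\le\zeta_a\le(16F+1)\rho^2$.

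The optimality condition says that $\chi_a$ is the point of $[0,1]$ nearest to $h_a\bar g_a-\zeta_a$. Since $\bar g_a\in[0,1]$,
$$|\chi_a-\bar g_a|\le5\rho^2+(16F+1)\rho^2\le22F\rho^2\le\xi .$$
For node $0$, the component is $\chi_0-(t-1)+\zeta_0$, with the same bound on $\zeta_0$. Hence $|\chi_0-(t-1)|\le\xi$. ∎

## Appendix C. Proof of Theorem 4.2 (Realization)

### C.1 Placing the Coordinates in a Matrix

Add singleton scopes, with repetition, until each coordinate lies in exactly $\Delta$ scopes.

Each coordinate shares a scope with fewer than $\Delta^2$ others. Color the coordinates greedily with $\Delta^2$ colors so that the coordinates of each scope have different colors. Split the color classes into at most $\Delta^2+\sqrt m$ parts of size at most $\lceil\sqrt m\rceil$. We call these parts *rows*.

Say that two scopes conflict if they meet a common row. Each scope conflicts with fewer than $\Delta^2\lceil\sqrt m\rceil$ others. Color the scopes greedily with that many colors, so that conflicting scopes differ. We call these colors *columns*.

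Let $k=2\Delta^2\lceil\sqrt m\rceil$ and $d=2k+3$. Give the rows distinct indices in $\{4,\dots,k+3\}$, and the columns distinct indices in $\{k+4,\dots,d\}$. To each pair consisting of a coordinate and a scope containing it, assign the position (row of the coordinate, column of the scope). The two colorings make all these positions distinct.

Put $\omega=1/(8\Delta m)$. Let $Z(z)$ be the symmetric matrix with $\omega z_a$ at the $\Delta$ positions of each coordinate $a$ and at their transposes, and with zeros elsewhere. Then $\|Z(z)\|=\omega\sqrt{2\Delta}\,\|z\|$. Define
$$Z_t=Z(z(t)),\qquad Z_{\rm in}=Z(1,0,\dots,0).$$
Both $\|Z_t\|$ and $\|tZ_{\rm in}\|$ are at most $1/2$.

Now define a polyhedron $\mathcal Q$ of symmetric matrices $X$. Write each inequality of $\mathcal P$ using the positions of its scope, which lie in one column. Also require the entries at the positions of each coordinate to be equal. These positions lie in one row. This gives $O(R+\Delta m)$ inequalities of the form
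$$u_r^\top Xv_r+b_r\ge0 .$$
Here $u_r$ is a standard basis vector, $u_r^\top v_r=0$, and both vectors vanish on the first three coordinates. The matrix $Z_{\rm in}$ also has the form $\mathrm{sym}(uv^\top)$ with such vectors.

The unused entries are unconstrained, so they vanish in the projection of $tZ_{\rm in}$ onto $\mathcal Q$. Since $Z$ scales all distances equally, this projection is $Z_t$. Therefore
$$Z_t-tZ_{\rm in}=\sum_r\nu_r\,\mathrm{sym}(u_rv_r^\top),\tag{6}$$
where $\nu_r\ge0$ vanishes unless inequality $r$ is tight.

By Carathéodory's theorem, we may choose the matrices with $\nu_r>0$ to be linearly independent. The left side of (6) has norm at most $1$. Cramer's rule then gives an integer $\kappa\ge1$, computable in polynomial time and independent of $t$, such that $\sum_r\nu_r\le\kappa/2$.

### C.2 Inequalities with Margin One

Put
$$\hat M_t=I+Z_t\succ O,\qquad A_r=(1+\kappa b_r)E_1+\kappa\,\mathrm{sym}(u_rv_r^\top).$$
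Then $\langle A_r,\hat M_t\rangle=1+\kappa(u_r^\top Z_tv_r+b_r)$ and $\langle E_a,\hat M_t\rangle=1$. By (6),
$$\sum_r\frac{\nu_r}\kappa A_r=c_tE_1+Z_t-tZ_{\rm in},\qquad c_t=\sum_r\frac{\nu_r}\kappa+\sum_r\nu_rb_r .$$
Tightness gives $\sum_r\nu_rb_r=-\langle Z_t-tZ_{\rm in},Z_t\rangle\in[-1/2,1/2]$. Hence $c_t\in[-1/2,1]$.

Let $\mathcal A$ be the list of all $A_r$ together with $E_1,\dots,E_d$. Give $A_r$ the weight $\nu_r/\kappa$, give $E_1$ the weight $1-c_t$, and give every other $E_a$ the weight $1$. These weights $\mu_A$ satisfy
$$\hat M_t=tZ_{\rm in}+\sum_{A\in\mathcal A}\mu_AA,\qquad\mu_A\ge0,\qquad\sum_A\mu_A\le d+1 .\tag{7}$$
Moreover, $\langle A,\hat M_t\rangle\ge1$ for all $A\in\mathcal A$, with equality whenever $\mu_A>0$.

We need two more matrices:
$$A_{\rm in}=\frac{\lambda_0}4Z_{\rm in},\qquad A_{\rm out}=(1+2\omega\sigma)E_1-\mathrm{sym}(e_ae_b^\top).$$
Here $(a,b)$ is a position of coordinate $o$, and $\lambda_0$ is chosen below. The second matrix satisfies
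$$\langle A_{\rm out},\hat M_t\rangle=1+\omega(2\sigma-z_o(t)).\tag{8}$$

### C.3 The Dataset

The dataset consists of $G$ groups of three instances, so $n=3G$. We use two groups for each of $E_2$ and $E_3$, one group for $A_{\rm out}$, and four groups for $A_{\rm in}$ and for every other member of $\mathcal A$. Thus $G=O(R+\Delta^2m)$ and $\Delta,m,d\le G$. Set
$$\beta=\frac1{4G},\qquad\eta=\frac{\omega\sigma}{110G},\qquad\lambda_0=\frac{(1-\gamma)\eta^2}{(d+1)^2}.$$

A group is specified by $(p,u,V)$. Here $p$ is a unit vector in the span of $e_2,e_3$, the vector $u$ is $0$ or $\pm e_a$ with $a\ge4$, and $V\in\mathbb Q^d$. With $U=10e_1+2p+\beta u$ and a large integer $K$, its instances are
$$x_i=Kp,\qquad x_j=Kp-KU+\frac V{4K},\qquad x_l=Kp+KU+\frac V{4K}.$$
The first two have label $1$ and the third has label $2$. We call $(i,j,l)$ the *designated* triplet of the group. Expanding gives $H_{(i,j,l)}=\mathrm{sym}(UV^\top)$.

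The groups receive distinct vectors $p$ from the list
$$\pm\frac{(1-s^2)e_2+2s\,e_3}{1+s^2},\qquad s=0,\frac1G,\dots,1 .$$
Any two of these make an angle of at least $1/G$, so they are at least $2\beta$ apart.

For $E_a$ with $a\in\{2,3\}$, use the groups $(p,0,p/2)$ with $p=\pm e_a$. Every other matrix has the form $A=cE_1+\mathrm{sym}(uv^\top)$, where $u=e_a$ for some $a\ge4$ and $v$ vanishes on the first three coordinates. For it, use the four groups
$$\Big(\pm p,\ u,\ \frac c{10}e_1+\frac v\beta\Big),\qquad\Big(\pm p',\ -u,\ \frac c{10}e_1-\frac v\beta\Big).$$
For $A_{\rm out}$, keep only one of these four, and let $\tau$ be its designated triplet.

The matrix $\hat M_t$ is block diagonal with the $3\times3$ identity as its first block. Direct expansion gives two facts.

- **(G1)** Every designated triplet belonging to $A$ satisfies $\langle H,\hat M_t\rangle=\langle A,\hat M_t\rangle$.
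- **(G2)** For $A\ne A_{\rm out}$, the designated matrices belonging to $A$ have average $A$.

It remains to control the other triplets. First drop the terms $V/(4K)$ and divide all points by $K$. A group becomes
$$\bar x_i=p,\qquad\bar x_j=-10e_1-p-\beta u,\qquad\bar x_l=10e_1+3p+\beta u .$$
We measure squared distances by $\hat M_t$, which has unit diagonal and satisfies $\hat M_t\preceq\frac32I$. There are three types of first index.

- From a point $\bar x_j$, squared distances are at most $105$ within its class and at least $400$ to the other class.
- From a point $\bar x_l$, they are at most $37$ within its class and at least $100$ to the other class.
- From $\bar x_i=p$, the squared distance to any $\bar x_{i'}$ is at most $4$. To $\bar x_{j'}$ it is at most $104-\|p-p'\|^2+\beta^2$. To $\bar x_{l''}$ it is at least $104+3\|p-p''\|^2$. Here $p'$ and $p''$ belong to the groups of $j'$ and $l''$.

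Thus, for every nondesignated triplet, the difference of squared distances is at least $3\beta^2$.

Let $V_{\max}$ be the largest $\|V\|$ over all groups. Restoring the scale and the dropped terms gives
$$\langle H,\hat M_t\rangle\ge3\beta^2K^2-O(V_{\max}+V_{\max}^2),$$
with an absolute implied constant for $K\ge1$. An integer $K$ of polynomial bit length therefore ensures the following.

- **(G3)** Every nondesignated triplet satisfies $\langle H,\hat M_t\rangle>1$ for all $t\in[1,2]$.

### C.4 The Regularization Path

Let $\lambda=\lambda_0/t$. First omit the single triplet $\tau$, and let $M'$ be the optimum of the remaining problem.

Define a dual solution with $\Gamma=O$ as follows. Put $\alpha=1$ on the four designated triplets of $A_{\rm in}$. For each $A\in\mathcal A$, divide the weight $\lambda\mu_A$ equally among its designated triplets. Put $\alpha=0$ elsewhere.

This solution is feasible because $\lambda(d+1)\le1$. By (7) and (G2), we have $\sum\alpha_{\tau'}H_{\tau'}=\lambda\hat M_t$. Writing $m_{\tau'}=\langle H_{\tau'},\hat M_t\rangle$, the duality gap at $\hat M_t$ is therefore
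$$\sum_{\tau'\ne\tau}\Big[\ell(m_{\tau'})-\alpha_{\tau'}(1-m_{\tau'})+\frac\gamma2\alpha_{\tau'}^2\Big].$$

For the triplets of $A_{\rm in}$, we have $m_{\tau'}\le\lambda_0\le1-\gamma$, so the bracket is zero. By (G1) and (G3), every other triplet has $m_{\tau'}\ge1$, with equality if $\alpha_{\tau'}>0$. Its bracket is $\gamma\alpha_{\tau'}^2/2$. The gap is thus at most $\lambda^2(d+1)^2/2$, and (DGB) gives
$$\|M'-\hat M_t\|\le\sqrt\lambda\,(d+1)\le\eta .$$

For the group of $\tau$, we have $\|U\|\le11$ and $\|V\|\le5G$, so $\|H_\tau\|\le55G$. By (8) and (G1),
$$\big|\langle H_\tau,M'\rangle-1-\omega(2\sigma-z_o(t))\big|\le\omega\sigma/2 .\tag{9}$$

Suppose that $z_o(t)\le\sigma$. By (9), $\langle H_\tau,M'\rangle\ge1+\omega\sigma/2$. The nonnegative loss of $\tau$ vanishes at $M'$, so $M^\star(\lambda)=M'$. Since $\|M'\|\le\sqrt d+1\le d$,
$$s_\tau(\lambda)\ge\frac{\omega\sigma}{110Gd}\ge\frac\sigma{880G^4}\ge\frac\sigma{11n^4}.$$

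Suppose that $z_o(t)\ge3\sigma$. By (9), $\langle H_\tau,M'\rangle<1$. If $\tau$ were inactive, its loss would vanish near $M^\star(\lambda)$. Then $M^\star(\lambda)$ would be a local, hence global, minimizer of the problem without $\tau$. It would equal $M'$, which is a contradiction. Thus $\tau$ is active. ∎

## Appendix D. Proof of Theorem 4.4 (Selection)

Extend the counter by three kinds of nodes.

- For $c\in[q]$ and $k\in[L]$, a *reading node* $(c,k)$ has parent $k-1$, with $N=9B$ and all keys. Its table is $f_k(b)_c/W$ at both endpoints of $I_b$, for each $b$, and $0$ elsewhere. Its argument equals $\psi_k$.
- For $c\in[q]$, a *test node* has parents $(c,1),\dots,(c,L)$, with $N=LW$. Its keys $\theta_c-1,\theta_c$ have values $0,1$. Its argument is $W\sum_k\chi_{(c,k)}$.
- The *output node* $o$ has all test nodes as parents, with $N=q$. Its keys $q-1,q$ have values $0,1$. Its argument is the sum of the test values.

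Apply Theorem 4.1 with $F=q+1$ and $\xi=1/(4qLW)$.

**Feasible case.** Let $w$ be a feasible word and take $t\in T_w$. By (K1), $\chi_{(c,k)}\ge f_k(w_k)_c/W-\xi$ for all $c$ and $k$. The argument of test $c$ is then at least $\theta_c-1/4$, so its value is at least $1-\xi$ by (K2). The output argument is at least $q-1/4$. Hence $\chi_o(t)\ge3/4$.

**Infeasible case.** Fix any $t$. Different cells are at distance at least $2$, so the set $\{\lfloor\psi_k\rfloor,\lceil\psi_k\rceil\}$ meets at most one cell. Let $w_k$ be the index of that cell, or any index if there is none. The tables are nonnegative, so (K1) gives
$$\chi_{(c,k)}\le f_k(w_k)_c/W+\xi\qquad\text{for all }c.$$
The word $w$ fails in some coordinate $c$. By integrality, the argument of test $c$ is at most $\theta_c-3/4$, so its value is at most $\xi$. The output argument is then at most $q-3/4$. Hence $\chi_o(t)\le1/4$.

**Parameters.** The network has $O(qL)$ edges and $O(qLB)$ keys. Its output scale is
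$$\sigma_o=\Big(\frac\rho{9B}\Big)^L\frac{\rho^2}{qLW},\qquad\rho=\frac1{20q(q+1)LW}.$$
Theorem 4.2 with $\Delta=q+3$ gives the stated $n$ and $d$. Take $\epsilon=\sigma_o/(44n^4)$. It satisfies the stated bound, and (3) gives both conclusions. ∎

## Appendix E. Proof of Theorem 3.4 (Hardness of Range Based Screening)

Consider a CNF formula with $N$ variables and $q$ clauses. After padding, split the variables into $L$ groups of size $\lceil N/L\rceil$. Index the assignments of each group by $[B]$, where $B=2^{\lceil N/L\rceil}$.

Let $f_k(b)_c=1$ if assignment $b$ of group $k$ satisfies clause $c$, and let it be $0$ otherwise. With $\theta=(1,\dots,1)$, this SELECTION instance has $W=1$. It is feasible exactly when the formula is satisfiable.

**(a)** Take $L=N$ and $B=2$. Theorem 4.4 is then a polynomial-time reduction. It maps unsatisfiable formulas to instances that must be accepted, and satisfiable formulas to instances that must be rejected.

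**(b)** Suppose that RANGE can be solved in time $\epsilon^{-(1-\delta)}S^a$, where we may assume $\delta<1$. For a $k$-CNF formula, we may assume $q=N^{O(k)}$. For fixed $k$ and $L$, constructing and solving the instance of Theorem 4.4 takes time
$$B^{(L+4)(1-\delta)+a'}\,N^{O_{k,L,a}(1)},$$
where $a'$ depends only on $a$.

Fix $L\ge2(4+a')/\delta$. The exponent of $B$ is then at most $L(1-\delta/2)$. So $k$-SAT can be solved in time $O(2^{(1-\delta/3)N})$ for every fixed $k$, contradicting SETH.

**(c)** The standard reduction from 3-SAT to Subset Sum uses a number of items linear in the number of variables and clauses. Together with the sparsification lemma [19], ETH therefore gives a constant $c'>0$ such that Subset Sum on $N$ positive integers cannot be solved in $2^{c'N}$ times polynomial time.

Take a Subset Sum instance with total $\Sigma$ and target $T$, where $0<T<\Sigma$. Pad it with zeros and split it into $L$ groups of size $\lceil N/L\rceil$. For a subset $b$ of group $k$, put
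$$f_k(b)=\big(\text{sum of }b,\ \text{sum of the rest of group }k\big),\qquad\theta=(T,\ \Sigma-T).$$
This SELECTION instance has $q=2$ and $B=2^{\lceil N/L\rceil}$. It is feasible exactly when some subset sums to $T$.

Theorem 4.4 gives $n=O(LB)$ and $d=O(\sqrt L)$. Suppose that RANGE can be solved in time $f(d)\,n^{o(d^2)}S^{O(1)}$. For each fixed $L$, we can then solve Subset Sum in $B^{e(L)}$ times polynomial time, where $e(L)=o(L)$. For a sufficiently large constant $L$, we have $e(L)/L<c'$, contradicting ETH. ∎
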